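# BEYOND LINEAR RESPONSES: VARIANCE SHIFTS IDENTIFY THE EFFECT OF SETTING A TREATMENT, BUT NOT OF SHIFTING IT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When responses are linear, changes in the variance of a treatment disturbance identify a mean causal slope despite latent confounding. That slope is both the effect of setting everyone's treatment to a higher common level and the effect of shifting each realized treatment. We ask which of the two survives when individual responses are arbitrary functions of the treatment. The first does, and the second does not. With a Gaussian disturbance and treatment variances $v_e$, the distribution of the outcome under intervention is identified if $\sum_e (v_e-\inf_f v_f)=\infty$, and under mild nondegeneracy only then. Sufficiency extends to Laplace and other normal scale mixtures. The effect of a shift remains unidentified even when every scale is observed, and we give its sharp bounds. For Gaussian treatments and bounded outcomes, finitely many environments bound the mean response to a randomized dose, with a worst-case width governed by $\prod_e v_{\min}/(2v_e-v_{\min})$. When the variances fill an interval, the minimax estimation error is $n^{-\gamma+o(1)}$, where $\gamma=\pi^{-1}\arcsin(1-v_{\min}/v_{\max})$.

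## 1 INTRODUCTION

If a treatment becomes more volatile while its average stays the same, what do we learn about intervening on it? Anonymous (2026) studies this question with $X_e=U+s_e\eta$ and $Y(x)=A+Bx$. Here $U$ may be arbitrarily dependent on $(A,B)$, and the environment $e$ changes only the scale of the independent disturbance $\eta$. Two environments then identify $\mu=\mathbb E[B]$ and bound its positive and negative parts.

Linearity gives $\mu$ two meanings. It is the slope of the dose–response curve $x\mapsto\mathbb E[Y(x)]$, and it is the average gain from moving each unit's own treatment by one. For nonlinear responses these quantities differ, and it is unclear whether variance shifts say anything about either. The nonparametric evidence is discouraging: Kolesár & Plagborg-Møller (2025) find very wide identified sets for the effects of a latent heteroskedastic shock.

We keep the treatment equation of Anonymous (2026) and remove every restriction on the response. Consider the units that receive treatment $x$. A symmetric disturbance brings them from baselines $x-r$ and $x+r$ at the same rate, whatever its scale. Varying the scale can therefore reveal how outcomes depend on the distance $r$, but never how they depend on the side. The dose–response curve adds the two sides, whereas the shift effect subtracts them.

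**Contributions.** **First, an exact condition for identifying interventions.** Theorem 1 determines, from the observed treatment variances, when the law of $Y(x)$ is identified. **Second, sharp bounds on shift effects.** Theorem 2 describes the ambiguity that no collection of environments removes. **Third, the cost of limited variation.** Theorem 3 gives sharp bounds and their width for finitely many environments. Theorem 4 gives the minimax exponent and an explicit estimator.

## 2 MOTIVATION: A SHIFT EFFECT THAT NO ENVIRONMENT REVEALS

Let $U$ and $\eta$ be independent standard normal variables with density $\phi$, and let $f_e$ be the density of $s_e\eta$. Given $U=u$, let $Y(x)$ have density $1+\chi(x,u)(2y-1)$ on $[0,1]$, where

$$\chi(x,u)=\frac{\phi(2x-u)}{\phi(u)+\phi(2x-u)}\tanh(x-u).$$

Generating all the $Y(x)$ from one uniform variable by the quantile transform makes each individual response smooth.

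**No visible effect.** The product $\chi(x,u)\phi(u)$ changes sign under the reflection $u\mapsto 2x-u$, while $f_e(x-u)$ is unchanged. So in every environment the outcome is uniform and independent of the treatment. For the same reason $Y(x)$ is uniform at every $x$, and the data describe the dose–response curve correctly.

**A hidden effect.** The function $\omega_e(r)=f_e(r-\tfrac12)-f_e(r+\tfrac12)$ has the sign of $r$. Hence

$$\mathbb E\big[Y(X_e+\tfrac12)-Y(X_e-\tfrac12)\big]=\frac16\int\mathbb E[\omega_e(x-U)\chi(x,U)]\,dx>0 .$$

Replacing $\chi$ by $-\chi$ makes this effect negative and leaves all the data unchanged.

## 3 PROBLEM SETUP AND MODEL

**Structural assignments.** Any pretreatment state is held fixed and suppressed. Over a finite or infinite set of environments,

$$X_e=U+s_e\eta,\qquad Y(x)=\psi(x,\varepsilon),\qquad Y_e=Y(X_e).\tag{1}$$

The function $\psi$ is measurable and real valued. The latent input $\varepsilon$ takes values in any standard Borel space and may depend on $U$ in any way.

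**Assumption 1 (Stability and exclusion).** *The function $\psi$ and the law of $(\varepsilon,U,\eta)$ are common to all environments. The scales $s_e\in[0,\infty)$ are deterministic and distinct.*

**Assumption 2 (Independent disturbance).** *$\eta\perp(\varepsilon,U)$, $\mathbb E\eta=0$, $\mathbb E\eta^2=1$ and $\mathbb EU^2<\infty$.*

**Observable information.** We observe the law of $(X_e,Y_e)$ in each environment. Write $v_e=\operatorname{Var}(X_e)$ and $v_*=\inf_e v_e$. A model is *compatible* if it satisfies Assumptions 1 and 2 and reproduces these laws. Its scales and disturbance law may differ from the true ones.

**Causal targets.** We study the law of $Y(x)$, together with

$$\theta=\int g(x)\,\mathbb E[Y(x)]\,dx,\qquad \Delta_e=\mathbb E\big[Y(X_e+\tfrac12)-Y(X_e-\tfrac12)\big].$$

Here $g$ is a fixed, bounded, compactly supported probability density. Thus $\theta$ is the mean outcome of an experiment that draws doses from $g$, and $\Delta_e$ is the *shift effect*. Under linear responses, $\Delta_e=\mu$.

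## 4 IDENTIFICATION THEORY

We first identify the treatment equation, then study the two kinds of intervention, and finally turn to finitely many environments. Proofs are in Appendix A. Throughout this section the true model satisfies the following condition. We do not impose it on competing models.

**Condition D.** *One of the following holds.*

- *(D1) There are at least two environments, and $\eta$ is Gaussian.*
- *(D2) There are at least three environments, and $\eta=RZ$, where $Z$ is standard normal and $R>0$ is nonconstant and independent of $Z$, with $\mathbb E[1/R]<\infty$. Each $X_e$ has a finite fourth moment and a characteristic function without real zeros.*

Case (D2) allows Laplace and logistic disturbances, and Student disturbances with more than four degrees of freedom.

**Lemma 1 (Treatment equation).** *Under (D1), every compatible model can be rewritten so that $\eta$ is Gaussian and $s_e^2=v_e-v_*$, without changing the joint law of $(X_e,\varepsilon)$ for any $e$. After this normalization under (D1), and without it under (D2), all compatible models have the same scales and the same laws of $U$ and $\eta$.*

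From now on all models are normalized in this way. Let $f$ be the density of $\eta$, put $f_e(r)=f(r/s_e)/s_e$, and let $k(dy\mid x,u)$ be the law of $Y(x)$ given $U=u$. Every probability kernel $k$ comes from some model, by the quantile transform. When $s_e>0$, the observed law is

$$\Pr(X_e\in dx,\,Y_e\in dy)=\mathbb E\big[f_e(x-U)\,k(dy\mid x,U)\big]\,dx.\tag{2}$$

An environment with $s_e=0$ restricts $k$ only on the diagonal $x=u$.

**Theorem 1 (Identification of interventions).**

*(a) If*
$$\sum_e(v_e-v_*)=\infty,\tag{3}$$
*then any two compatible models give $Y(x)$ the same law for almost every $x$.*

*(b) Suppose (D1) holds and (3) fails. Suppose also that $U$ has a positive continuous density, and that $k(\cdot\mid x,u)\ge c_0(x,u)(\pi_0+\pi_1)$ for some positive continuous $c_0$ and two distinct probability measures $\pi_0,\pi_1$. Then some compatible model gives $Y(x)$ a different law at every $x$.*

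The restriction on $k$ in (b) holds, for example, if $k$ has a positive, jointly continuous density. Condition (3) holds whenever the variances accumulate at a point above $v_*$, however narrow their range. It also holds for $v_j=v_*+1/j$, but it fails for $v_j=v_*+1/j^2$.

**From interventions to signed effects.** For $x<x'$, the negative part of the effect per unit of treatment is
$$N(x,x')=\mathbb E[(Y(x)-Y(x'))_+]/(x'-x).$$
Let $G_x$ be the distribution function of $Y(x)$.

**Corollary 1 (Signed effects).** *Assume (3), and consider models in which $Y(x)$ is integrable and continuous in law. Every compatible model satisfies the identified bound*
$$N(x,x')\ge\frac1{x'-x}\int\big(G_{x'}(y)-G_x(y)\big)_+\,dy.$$
*If the true response is $A+Bx$, then every compatible model, linear or not, has $N(0,x)\to\mathbb E[(-B)_+]$ as $x\to\infty$.*

Negative slopes in a linear model therefore cannot be explained away by nondecreasing nonlinear responses.

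**Shift effects.** Suppose $U$ has density $p$. For $r>0$ define
$$\bar p(x,r)=p(x-r)+p(x+r),\qquad \alpha(x,r)=p(x-r)/\bar p(x,r).$$
Let $Q=Q_{x,r}$ be the quantile function of $Y(x)$ given $|x-U|=r$, and define $\omega_e$ as in Section 2.

**Theorem 2 (Sharp set for the shift effect).** *Fix $e$ with $s_e>0$ and $\mathbb E|Y(X_e\pm\frac12)|<\infty$. Put*
$$\Delta_e^-=\int_{\mathbb R}\int_0^\infty\omega_e\,\bar p\,\Big\{\int_0^\alpha Q-\int_\alpha^1Q\Big\}\,dr\,dx,$$
$$\Delta_e^+=\int_{\mathbb R}\int_0^\infty\omega_e\,\bar p\,\Big\{\int_{1-\alpha}^1Q-\int_0^{1-\alpha}Q\Big\}\,dr\,dx.$$

*(a) Each value in $[\Delta_e^-,\Delta_e^+]$ is the shift effect of a model that reproduces the data at all scales $s\ge0$ simultaneously.*

*(b) If the sum in (3) diverges over a set of environments with bounded variances, no other value is compatible.*

*(c) If $p>0$, the interval is a point only when, for almost every $x$, $Y(x)$ is a deterministic function of $|x-U|$.*

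**Finitely many environments.** Now require $0\le Y(x)\le1$ in every model. For weights $w_e\in L^1(\mathbb R)$, indexed by the environments with $s_e>0$, define
$$T_w=\sum_e\mathbb E[w_e(X_e)Y_e],\qquad \rho_w(x,u)=g(x)-\sum_ew_e(x)f_e(x-u).$$
Write $\|h\|=\int\mathbb E|h(x,U)|\,dx$. By Lemma 1, all these quantities are identified.

**Theorem 3 (Bounds and their width).** *Suppose there are finitely many environments.*

*(a) Every compatible $\theta$ lies in*
$$\Big[\sup_w\{T_w-\|(-\rho_w)_+\|\},\ \inf_w\{T_w+\|(\rho_w)_+\|\}\Big].\tag{4}$$
*For binary outcomes, every point of this interval is attained.*

*(b) For a given treatment equation, the largest width of the identified set over all outcome mechanisms is $\mathcal W=\inf_w\|\rho_w\|$.*

*(c) Suppose the $X_e$ are Gaussian with $v_*>0$, and define $S$ by*
$$\exp(-S)=\prod_e\frac{v_*}{2v_e-v_*}.$$
*There are constants $c,C>0$, depending only on $g$, $\mathbb EX_e$ and $v_*$, such that*
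$$c\,(1+S)^{-1/2}\exp(-S)\le\mathcal W\le\exp\big(-S+C\sqrt{1+S}\big).$$

To leading exponential order, each environment contributes its own factor. One with twice the smallest variance divides the width by three. The constants do not depend on the number of environments or on their spacing.

## 5 ESTIMATION

Closely spaced variances are informative in population, but their contrasts are noisy. The next result accounts for this cost.

**Design.** Index the environments by $v\in[v_*,v^*]$, where $0<v_*<v^*<\infty$. We observe $n$ independent triples $(V_i,X_i,Y_i)$. The variance $V_i$ has a known density bounded away from zero on this interval. Given $V_i=v$, the pair $(X_i,Y_i)$ comes from environment $v$. Let $\mathcal M$ contain all models with $X_v\sim N(0,v)$ and $0\le Y(x)\le1$.

**Theorem 4 (Minimax rate).**
$$\inf_{\hat\theta}\sup_{\mathcal M}\big\{\mathbb E(\hat\theta-\theta)^2\big\}^{1/2}=n^{-\gamma+o(1)},\qquad\gamma=\frac1\pi\arcsin\Big(1-\frac{v_*}{v^*}\Big).$$

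The estimator, given in (9), is a weighted average of the $g(X_i)Y_i$. It needs no smoothness of the response. A twofold range of variances gives $\gamma=1/6$. The pooled variances $1.07$ and $3.56$ in the tin data of Anonymous (2026), taken only as an illustrative range, give $\gamma\approx0.25$. As the range grows, $\gamma$ approaches the value $1/2$ of a randomized experiment.

## 6 RELATED WORK

**Identification through heteroskedasticity.** Rigobon (2003), Lewbel (2012), Kivva et al. (2025) and Milunovich (2026) study constant linear coefficients. Anonymous (2026) allows a random slope. We take the treatment equation and the signed effects from that paper, and part (D2) of Lemma 1 is its cumulant and characteristic-function argument.

The closest nonparametric analysis is Kolesár & Plagborg-Møller (2025). Their negative result also uses the symmetry of a scale shift, and they explain it by the inability of scale variation to reveal the effect of a location shift. Their shock is latent, whereas our treatment is observed and confounded. In our setting, Theorem 2 turns their explanation into a sharp set. Theorems 1, 3 and 4 show that it does not extend to the dose–response curve.

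**Nonseparable models with instruments.** Existing routes to nonlinear effects use a scalar first-stage unobservable (Imbens & Newey, 2009), scalar unobservables in both equations (Torgovitsky, 2015; D'Haultfœuille & Février, 2015), or monotonicity in the instrument (Kasy, 2014). None of these is imposed by (1). Viewed as a function of $s_e$, our treatment equation has random coefficients. Such first stages are studied by Hoderlein et al. (2017) for linear outcomes and by Gautier & Hoderlein (2015) for binary treatments. Gaillac & Gautier (2021) identify random-coefficient laws from countably supported exogenous regressors. The case of unbounded variances in Theorem 1 is ordinary identification at infinity.

**Bounds and analytic continuation.** The tools in our proofs are established ones. Interval (4) follows the linear-programming approach of Mogstad et al. (2018), and Theorem 2 uses the trimming bound of Horowitz & Manski (1995). Condition (3) is a Müntz–Szász condition, and its necessity uses a product of the type in Luxemburg & Korevaar (1971). Brown & Grabovsky (2024) obtain an arcsine exponent for deterministic extrapolation of Laplace transforms. Our estimator uses a Carleman-type contour formula, and our use of extremal analytic functions for minimax bounds follows Polyanskiy & Wu (2019).

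## 7 LIMITATIONS AND CONCLUSION

With unrestricted responses, variance shifts can identify what happens when a treatment is set, while leaving open even the sign of what happens when it is shifted. These conclusions have three limitations. First, they need full independence of the disturbance and a stable latent mechanism. Second, necessity in Theorem 1 is proved only for Gaussian disturbances, and the explicit rates only for Gaussian treatments. Theorem 4 also treats each environment's variance as observed. Third, sharpness refers to all measurable responses. Section 2 shows that smoothness alone does not identify shift effects, but quantitative smoothness bounds could narrow the sets.

## A PROOFS OF THE IDENTIFICATION RESULTS

A tilde marks a second compatible model, and $\varphi$ denotes a characteristic function.

### A.1 The treatment equation

**Proof of Lemma 1.** In every compatible model, $v_e=\operatorname{Var}(\tilde U)+\tilde s_e^2$. We use one observation twice. If $\xi$ is continuous at zero and $\xi(t)=\xi(\beta t)$ on an interval around zero, with $0\le\beta<1$, then iteration gives $\xi=\xi(0)$ on that interval.

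*Case (D1).* Take $v_e>v_f$. The true model gives $\varphi_{X_e}(t)=\varphi_{X_f}(t)\exp\{-(v_e-v_f)t^2/2\}$. Near zero we may divide by $\varphi_{\tilde U}$, so $\xi(t)=\varphi_{\tilde\eta}(t)\exp(t^2/2)$ satisfies $\xi(\tilde s_et)=\xi(\tilde s_ft)$. Hence $\xi=1$ near zero. Thus $\tilde\eta$ has Gaussian moments and is Gaussian.

Since $\operatorname{Var}(\tilde U)\le v_*$, we can replace $\tilde s_e\tilde\eta$ by
$$\{v_*-\operatorname{Var}(\tilde U)\}^{1/2}Z_1+(v_e-v_*)^{1/2}Z_2,$$
with new independent standard normal variables $Z_1,Z_2$. Absorb the first term into $\tilde U$. The resulting baseline has characteristic function $\varphi_{X_e}(t)\exp\{(v_e-v_*)t^2/2\}$, which the data determine.

*Case (D2).* Independent summands of a variable with a finite fourth moment have finite fourth moments. Fourth cumulants add, so
$$\operatorname{cum}_4(X_e)=\operatorname{cum}_4(\tilde U)+\operatorname{cum}_4(\tilde\eta)\{v_e-\operatorname{Var}(\tilde U)\}^2 .$$
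Three environments determine this quadratic. Its leading coefficient is $3\operatorname{Var}(R^2)>0$, so its vertex identifies $\operatorname{Var}(\tilde U)$, and $\tilde s_e=s_e$. Now $\xi=\varphi_{\tilde\eta}/\varphi_\eta$ satisfies $\xi(s_et)=\varphi_U(t)/\varphi_{\tilde U}(t)$ for all $t$ and $e$. The observation gives $\xi\equiv1$, and then $\varphi_{\tilde U}=\varphi_U$. □

### A.2 Setting the treatment

**Lemma A.1.** *Under (3), two compatible models have the same law of $Y(x)$ for almost every $x$. Under the hypothesis of Theorem 2(b), they have the same law of $(|x-U|,Y(x))$ for almost every $x$.*

**Proof.** Fix a bounded interval $I$ and a number $y$. Define a finite signed measure on $(0,\infty)$ by
$$\nu(D)=\int_I\big\{\Pr(|x-U|\in D,\ Y(x)\le y)-\Pr(|x-\tilde U|\in D,\ \tilde Y(x)\le y)\big\}\,dx.$$
It has a density bounded by $2$ in absolute value. Taking $R=1$ under (D1), put
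$$H(\lambda)=\int(2\pi)^{-1/2}\,\mathbb E\big[R^{-1}\exp\{-\lambda r^2/(2R^2)\}\big]\,\nu(dr).$$
This function is bounded and continuous on $\Re\lambda\ge0$ and analytic in the interior. For $t\ge0$ we have $H(t^2)=\int f(tr)\,\nu(dr)$. By (2), $H$ vanishes at $\lambda_e=s_e^{-2}$ whenever $s_e>0$.

*Unbounded variances.* The zeros accumulate at $0$, so $0=H(0)=f(0)\,\nu((0,\infty))$.

*Divergence over bounded variances.* Since $s_e^2\ge v_e-v_*$,
$$\sum_e\frac{\lambda_e}{1+\lambda_e^2}=\sum_e\frac{s_e^2}{1+s_e^4}=\infty.$$
By Blaschke's theorem, the zeros of a nonzero bounded analytic function on the right half-plane satisfy $\sum\Re\lambda/(1+|\lambda|^2)<\infty$. Hence $H\equiv0$. For $0<\zeta<1$, Fubini's theorem gives
$$0=\int_0^\infty t^{\zeta-1}H(t^2)\,dt=\int_0^\infty t^{\zeta-1}f(t)\,dt\ \int r^{-\zeta}\,\nu(dr).$$
Both integrals on the right converge absolutely, and the first is positive. Uniqueness of the Mellin transform gives $\nu=0$.

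Under (3), at least one of the two cases applies, so $\nu$ has total mass zero. Varying $I$ and taking rational $y$ proves the first claim. In the second case, also taking intervals $D$ with rational endpoints proves the second claim. □

**Proof of Theorem 1.** Part (a) is contained in Lemma A.1. For (b), we have $\sum_e s_e^2<\infty$. Write $\operatorname{sinc}t=\sin(t)/t$ and define
$$\Psi(t)=\operatorname{sinc}^2(t)\prod_{e:\,s_e>0}(1+s_e^4t^2)\operatorname{sinc}^2(2s_e^2t).$$
The product converges locally uniformly on $\mathbb C$. The bounds $|1+z^2|\le \exp(2|z|)$ and $|\operatorname{sinc}z|\le\exp|z|$ show that $\Psi$ has finite exponential type.

For real $z$ we have $(1+z^2)\operatorname{sinc}^2(2z)\le1$. When $|z|\ge1$, this follows from $\sin^2(2z)\le1$. When $|z|<1$, it follows from $|\sin z|\le|z|$ and $\cos^2z\le1/(1+z^2)$. Thus $0\le\Psi\le\operatorname{sinc}^2$ on $\mathbb R$.

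The function $\Psi$ is also even. By the Paley–Wiener theorem, it is the Fourier transform of a real, continuous, compactly supported function. Translate that function to obtain $h$ with support in $(0,\infty)$. Since $\Psi(0)=1$ and $\Psi(\pm i\lambda_e)=0$,
$$\int h(z)\,dz=1,\qquad\int h(z)\exp(-\lambda_ez)\,dz=0\quad\text{whenever }s_e>0.$$
With $r=|x-u|$, set
$$\tilde k(\cdot\mid x,u)=k(\cdot\mid x,u)+c(x)\,\frac{r\,h(r^2/2)}{\bar p(x,r)}\,(\pi_1-\pi_0).$$
Because $h$ has compact support, a sufficiently small positive continuous $c(x)$ makes $\tilde k$ a probability kernel. It agrees with $k$ on the diagonal. The density of $|x-U|$ is $\bar p(x,\cdot)$, so the substitution $z=r^2/2$ shows that (2) is unchanged. The same substitution shows that the law of $Y(x)$ changes by $c(x)(\pi_1-\pi_0)\ne0$. □

**Proof of Corollary 1.** Continuity extends Theorem 1(a) to every $x$. The bound follows from
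$$\mathbb E[(Y(x)-Y(x'))_+]=\int\Pr(Y(x')\le y<Y(x))\,dy,$$
whose integrand is at least $(G_{x'}(y)-G_x(y))_+$. Next, $xN(0,x)$ differs from $\mathbb E[(-Y(x))_+]$ by at most $\mathbb E|Y(0)|$. These two expectations are identified, so they equal $\mathbb E[(-A-Bx)_+]$ and $\mathbb E|A|$. Divide by $x$ and let $x\to\infty$. □

### A.3 Shifting the treatment

**Proof of Theorem 2.** Call the laws of $(|x-U|,Y(x))$ the *folded laws*. Since $f$ is even, (2) depends only on them. So does $\mathbb E|Y(X_e+\frac12)|+\mathbb E|Y(X_e-\frac12)|$, because its weight $f_e(r-\frac12)+f_e(r+\frac12)$ is even. This weight dominates $|\omega_e|$, so the integrals below converge absolutely in every model with the true folded laws.

Write $m(x,u)=\mathbb E[Y(x)\mid U=u]$. The density $f$ is strictly decreasing on $(0,\infty)$, so $\omega_e$ is odd and positive on $(0,\infty)$. Therefore
$$\Delta_e=\int_{\mathbb R}\int_0^\infty\omega_e\,\bar p\,\big\{\alpha\, m(x,x-r)-(1-\alpha)\,m(x,x+r)\big\}\,dr\,dx.\tag{5}$$
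The folded laws fix exactly the mixture $\alpha k(\cdot\mid x,x-r)+(1-\alpha)k(\cdot\mid x,x+r)$, whose quantile function is $Q$.

*Necessity.* A component of mass $\alpha$ has a first moment between those of the lowest and highest $\alpha$-fractions of the mixture:
$$\int_0^\alpha Q\le\alpha\,m(x,x-r)\le\int_{1-\alpha}^1Q.$$
The expression in braces in (5) equals $2\alpha\,m(x,x-r)-\int_0^1Q$. Hence every model with the true folded laws has $\Delta_e\in[\Delta_e^-,\Delta_e^+]$. Lemma A.1 now gives (b).

*Attainability.* Let $T$ be uniform on $(0,1)$. Wherever $r>0$, $\bar p>0$ and $0<\alpha<1$, assign the law of $Q(1-\alpha T)$ to $u=x-r$ and the law of $Q((1-\alpha)T)$ to $u=x+r$. Keep the true kernel elsewhere. This preserves the folded laws and the diagonal, hence the data at every scale, and it attains $\Delta_e^+$. Using $Q(\alpha T)$ and $Q(\alpha+(1-\alpha)T)$ instead attains $\Delta_e^-$. Mixtures of the two kernels give (a).

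Finally,
$$\Delta_e^+-\Delta_e^-=2\iint\omega_e\,\bar p\,\Big\{\int_{1-\alpha}^1Q-\int_0^\alpha Q\Big\}\,dr\,dx.$$
For $0<\alpha<1$, the expression in braces is positive unless $Q$ is constant. This gives (c). □

### A.4 Finitely many environments

For Gaussian treatments, Cramér's decomposition theorem implies (D1). After normalization and an affine change of treatment units, $U\sim N(0,1)$, $v_*=1$ and $s_e^2=v_e-1$. For real $\lambda>-1$,
$$\mathbb E\exp\{-\lambda(x-U)^2/2\}=(1+\lambda)^{-1/2}\exp\Big\{-\frac{\lambda x^2}{2(1+\lambda)}\Big\}.\tag{6}$$
For a measurable function $d$ with $|d|\le1$, define
$$H_d(\lambda)=\int g(x)\,\mathbb E\big[d(x,U)\exp\{-\lambda(x-U)^2/2\}\big]\,dx.$$
It is analytic on $\Re\lambda>-1$. If $g$ is supported in $[-\bar x,\bar x]$ and $0<\delta\le1$, then (6) gives
$$|H_d(\lambda)|\le M_\delta:=\delta^{-1/2}\exp\{\bar x^2/(2\delta)\}\qquad(\Re\lambda\ge-1+\delta).\tag{7}$$
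The next lemma is a near converse. It turns a bounded analytic function into an outcome mechanism.

**Lemma A.2.** *Let $U\sim N(0,1)$ and $0<\delta\le1$. Let $F$ be analytic on $\Re\lambda>-1-\delta$, with $|F|\le1$, and real on the real axis. There is a continuous function $\kappa(x,u)$, zero on the diagonal, with $|\kappa|\le1/3$ and*
$$\mathbb E\big[\kappa(x,U)\exp\{-\lambda(x-U)^2/2\}\big]=\frac{2\sqrt\delta\,\phi(x)F(\lambda)}{(\lambda+3)^2}\qquad(\lambda\ge0).\tag{8}$$

**Proof.** For $\sigma>-1-\delta$, put
$$h(z)=\frac1{2\pi}\int_{\mathbb R}\frac{F(\sigma+it)}{(\sigma+it+3)^2}\exp\{(\sigma+it)z\}\,dt.$$
This function is real and continuous, and by Cauchy's theorem it does not depend on $\sigma$. Since $|\sigma+it+3|^2\ge1+t^2$, we have $|h(z)|\le\frac12\exp(\sigma z)$. Letting $\sigma\to\infty$ shows that $h=0$ on $(-\infty,0)$. Letting $\sigma\downarrow-1-\delta$ gives $|h(z)|\le\frac12\exp\{-(1+\delta)z\}$. By Fourier inversion, $h$ has Laplace transform $F(\lambda)/(\lambda+3)^2$.

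With $r=|x-u|$, define
$$\kappa(x,u)=\sqrt\delta\,r\,h(r^2/2)\exp(r^2/2)/\cosh(xr).$$
Then $|\kappa|\le\frac12\sqrt\delta\,r\exp(-\delta r^2/2)<1/3$. The density of $|x-U|$ is $2\phi(x)\exp(-r^2/2)\cosh(xr)$, and substituting $z=r^2/2$ gives (8). □

**Proof of Theorem 3.**

*1. The interval.* By (2),
$$\theta=\mathcal L(m,w):=T_w+\int\mathbb E[\rho_w(x,U)\,m(x,U)]\,dx$$
for every $w$. Since $0\le m\le1$, this gives (4).

For binary outcomes, consider all $m\in L^\infty(dx\otimes P_U)$ with $0\le m\le1$. This set is convex and weak-$*$ compact. The diagonal is a null set, so it can always be given its true values. The infimum $\inf_w\mathcal L(m,w)$ equals the value of $\theta$ under $m$ if $m$ reproduces the data, and equals $-\infty$ otherwise.

The function $\mathcal L$ is affine and continuous in each argument, and the set of $m$ is compact. Sion's (1958) minimax theorem therefore gives
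$$\max_m\inf_w\mathcal L=\inf_w\max_m\mathcal L=\inf_w\{T_w+\|(\rho_w)_+\|\}.$$
So the upper endpoint is attained. The lower endpoint is symmetric, and mixtures fill the interval.

*2. The largest width.* The width of (4) is at most $\|\rho_w\|$ for every $w$. If the outcome is an independent fair coin, then $T_w=\frac12-\frac12\int\mathbb E[\rho_w(x,U)]\,dx$. The sharp interval (4) is then $[\frac12-\frac12\mathcal W,\ \frac12+\frac12\mathcal W]$.

*3. The Gaussian upper bound.* For $a\ge0$ and $\lambda_e=s_e^{-2}$, define
$$F_a(\lambda)=\prod_{e:\,s_e>0}\frac{\lambda_e-\lambda}{\lambda_e+\lambda+2a},\qquad F_a(0)=\prod_e(1+2as_e^2)^{-1}.$$
Its modulus is at most one on $\Re\lambda\ge-a$, and equals one on the boundary and at infinity. Since $S=\sum_e\log(1+2s_e^2)$, concavity gives $F_a(0)\le\exp(-aS)$ for $a\le1$ and $F_a(0)\ge\exp(-aS)$ for $a\ge1$.

For two compatible models, let $d=m-\tilde m$. Then $H_d(\lambda_e)=0$ and $H_d(0)=\theta-\tilde\theta$. The function $H_d/F_{1-\delta}$ is bounded and analytic on $\Re\lambda\ge-1+\delta$. By (7) and the maximum principle,
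$$|\theta-\tilde\theta|\le M_\delta\exp\{-(1-\delta)S\}.$$
Take $\delta=(1+S)^{-1/2}$.

*4. The Gaussian lower bound.* Apply Lemma A.2 to $F_{1+\delta}$ with $\delta=1/(1+S)$. By (8), the binary models with success probabilities $\frac12$ and $\frac12+\kappa$ give the same data. Their values of $\theta$ differ by
$$\tfrac29\sqrt\delta\,F_{1+\delta}(0)\int g\phi\ \ge\ c\,(1+S)^{-1/2}\exp(-S).\qquad\square$$

## B PROOF OF THE MINIMAX RATE

Normalize $v_*=1$ as in Section A.4. The observed precision $\Lambda=1/(V-1)$ takes values in $[\lambda_0,\infty)$, where $\lambda_0=1/(v^*-1)$. It has a known density $p_\Lambda(\lambda)\ge c\lambda^{-2}$. By (2),
$$\mathbb E[g(X)Y\mid\Lambda=\lambda]=\sqrt{\lambda/(2\pi)}\,H_m(\lambda),\qquad\theta=H_m(0).$$
For $a>0$, put
$$b=\lambda_0+a,\qquad z_a=\arcsin(a/b),\qquad L=\pi^{-1}\log n.$$
The angle $z_a$ is continuous in $a$, and $z_1=\pi\gamma$. It therefore suffices to prove an upper bound $Cn^{-z_a/\pi}$ for each $a\in(0,1)$ and a lower bound $cn^{-z_a/\pi}$ for each $a\in(1,2]$. Constants may depend on $a$, $g$ and the design, but not on $n$ or the model.

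**1. Upper bound.** Fix $a\in(0,1)$. On the strip $0\le\Re z\le\pi/2$ we have $\Re\sin z\ge0$. By (7), the function $J(z)=H_m(b\sin z-a)$ is analytic there and bounded by $M_{1-a}$. Moreover $J(z_a)=\theta$. Define
$$\Gamma(z)=\frac{\cos z}{\cos z_a}\cdot\frac{\exp\{L(z-z_a)+(z-z_a)^2\}}{z-z_a}.$$
It has residue one at $z_a$ and decays at a Gaussian rate along the strip. The residue theorem gives
$$\theta=\frac1{2\pi}\int_{\mathbb R}(\Gamma J)(\tfrac\pi2+it)\,dt-\frac1{2\pi}\int_{\mathbb R}(\Gamma J)(it)\,dt.$$
The second term has modulus at most $C\exp(-Lz_a)=Cn^{-z_a/\pi}$.

In the first term, $J(\frac\pi2+it)=H_m(b\cosh t-a)$ is real and even in $t$, and $\Gamma(\bar z)=\overline{\Gamma(z)}$. That term thus equals $\int_{\lambda_0}^\infty\ell(\lambda)H_m(\lambda)\,d\lambda$, where
$$\ell(b\cosh t-a)=\frac{\Re\,\Gamma(\frac\pi2+it)}{\pi b\sinh t}\qquad(t>0).$$
It is estimated without bias by
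$$\hat\theta=\frac1n\sum_{i=1}^n\frac{\ell(\Lambda_i)}{p_\Lambda(\Lambda_i)}\sqrt{\frac{2\pi}{\Lambda_i}}\;g(X_i)Y_i.\tag{9}$$
Since $|\cos(\frac\pi2+it)|=\sinh t$, we have $|\ell|\le C\exp\{L(\frac\pi2-z_a)-t^2\}$. The factor $(b\cosh t-a)^{3/2}\exp(-t^2)$ is bounded. Each summand in (9) therefore has modulus at most $C\exp\{L(\frac\pi2-z_a)\}=Cn^{1/2-z_a/\pi}$. Both the bias and the standard deviation of $\hat\theta$ are at most $Cn^{-z_a/\pi}$.

**2. Lower bound.** Fix $a=1+\delta$ with $0<\delta\le1$. The map $z\mapsto b\cos z-a$ sends the strip $|\Re z|<\pi/2$ onto the half-plane $\Re\lambda>-a$, and identifies exactly the pairs $\pm z$. An even analytic function of $z$ is thus an analytic function of $\lambda$. We may therefore define
$$F(b\cos z-a)=\frac{\cosh(Lz)}{\cosh(L\pi/2)}.$$
This function is real on the real axis. It satisfies $|F|\le1$, because $|\cosh(Lz)|\le\cosh(L\Re z)$. The points $\lambda\ge\lambda_0$ correspond to imaginary $z$, and $\lambda=0$ corresponds to $z=\frac\pi2-z_a$. Hence
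$$\sup_{\lambda\ge\lambda_0}|F(\lambda)|\le2n^{-1/2},\qquad F(0)\ge\tfrac12n^{-z_a/\pi}.$$

Take $\kappa$ from Lemma A.2, and compare the binary models with success probabilities $\frac12$ and $\frac12+\kappa$. They have the same law of $(V,X)$. By (8), their targets differ by $\frac29\sqrt\delta\,F(0)\int g\phi\ge cn^{-z_a/\pi}$. In the second model, dividing (8) by (6) gives
$$\Big|\Pr(Y=1\mid X=x,\Lambda=\lambda)-\tfrac12\Big|\le\sqrt{\frac2\pi}\,\frac{\sqrt{1+\lambda}}{(\lambda+3)^2}\,|F(\lambda)|\le\frac1{2\sqrt n}.$$
The Kullback–Leibler divergence of a Bernoulli$(\frac12+d)$ law from a fair coin is at most $4d^2$. The divergence between the two sample laws is therefore at most one. By Pinsker's inequality, their total variation distance is at most $2^{-1/2}$.

Consequently, under one of the two models, any estimator misses by at least half the target difference with probability at least $(1-2^{-1/2})/2$. Its root-mean-square error under that model is at least $cn^{-z_a/\pi}$. This proves Theorem 4. □
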